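# A Sharp Order Barrier for Subtraction-Free Iterations for M-matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration for the M-matrix algebraic Riccati equation (MARE) becomes cheaper if its coefficient matrices are kept fixed. We determine how much a new factorization can gain, for methods built from subtraction-free matrix operations that do not depend on the data or the dimension. Solves with the fixed coefficients are free. We prove that a monotone method which otherwise uses $\nu$ inversions and a bounded number of products per step has R-order at most $2^\nu$, on every equation satisfying a mild positivity condition. The doubling algorithm attains this bound. More precisely, a monotone method with $r$ inversions and $t$ products and inversions in all delivers at most $2^{\,r+O(\sqrt{t\log t})}$ correct digits on such an equation, and the second term of the exponent is optimal up to the logarithm. We also prove a worst-case bound, and allow Newton-type Sylvester solves at the price of a constant that is not sharp.

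**AMS subject classifications:** 15A24, 65F30, 65Y20, 68Q17

**Key words:** M-matrix algebraic Riccati equation, ALI iteration, doubling algorithm, order of convergence, lower bound.

## 1 Introduction

We consider the matrix equation

$$XCX-XD-AX+B=0, \tag{1.1}$$

with real coefficients $A,B,C,D$ of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. It is an M-matrix algebraic Riccati equation (MARE) when

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix} \tag{1.2}$$

is an M-matrix. Such equations occur in transport theory and in fluid queues, where one needs the minimal nonnegative solution [2, 8, 19].

Matrix inequalities are entrywise, and $\mathbf 1$ is the vector of ones. An M-matrix has the form $sI-P$ with $P\ge0$ and $s\ge\rho(P)$, where $\rho$ is the spectral radius. The following result is standard [2, 8].

**Lemma 1.1.** *Equation (1.1) has a minimal nonnegative solution $S$ whenever $K$ is a nonsingular M-matrix or an irreducible singular M-matrix.*

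We assume throughout that $K$ is of one of these two kinds. Dividing $K$ by a positive number does not change $S$, so we also assume that the equation is *normalized*: all diagonal entries of $K$ are at most $1$. Then $\hat A=I-A$, $\hat D=I-D$ and $W=I-K$ are nonnegative, and (1.1) becomes

$$2X=B+\hat AX+X\hat D+XCX. \tag{1.3}$$

The alternately linearized implicit iteration (ALI) of Bai, Guo and Xu [1] factorizes two new matrices in each step. Guan and Lu [7] avoided these factorizations with the iteration

$$X_{j+1/2}(\alpha I+D)=(\alpha I-A+X_jC)X_j+B,$$
$$(\beta I+A)X_{j+1}=X_{j+1/2}(\beta I-D+CX_{j+1/2})+B,$$

called NALI. They proved that, for $X_0=0$ and in particular for $\alpha,\beta\ge1$, it increases monotonically to $S$.

The method of choice for dense equations is doubling [9, 10, 20]. It can be written with one inversion per step.

> **The doubling method**
>
> - Set $\begin{pmatrix}E_0&Y_0\\X_0&F_0\end{pmatrix}=(I+K)^{-1}(I-K)$.
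> - For $j=0,1,\dots$, compute $G_j=(I-Y_jX_j)^{-1}$ and
>
> $$\begin{aligned}E_{j+1}&=E_jG_jE_j,& X_{j+1}&=X_j+F_jX_jG_jE_j,\\ F_{j+1}&=F_j(I+X_jG_jY_j)F_j,\quad& Y_{j+1}&=Y_j+E_jG_jY_jF_j.\end{aligned} \tag{1.4}$$

**Theorem 1.1** ([9, 20]). *If $K$ is nonsingular, then the matrices in (1.4) are nonnegative, each $I-Y_jX_j$ is a nonsingular M-matrix, and $X_j$ increases to $S$ quadratically.*

Once $W$ is formed, these methods only add and multiply nonnegative matrices and invert M-matrices. This structure underlies their monotone convergence and the entrywise accurate implementation of doubling [16].

The comparison of ALI and NALI in [7] raises a general question. How many new factorizations does such a method need? Could extra products and fixed-coefficient solves give cubic convergence with one inversion per step, or quadratic convergence with one inversion every second step? If subtraction is allowed, one inversion per step gives any order, through the Padé iterations for the matrix sign function [12].

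In this paper we answer the question for the *subtraction-free programs* defined in Section 2. Their instructions do not depend on the data or the dimension. Operations with functions of $A$ and $D$ alone are free. We count products, inversions, and Sylvester solves with new coefficients. We prove the following.

- A monotone iteration with $\nu$ inversions per step, no counted Sylvester solves, and $o(j^2/\log j)$ products in its first $j$ steps has R-order at most $2^\nu$. This holds on each individual equation satisfying the positivity condition (2.9), even a scalar one. Doubling attains the bound.
- Doubling reaches error $\varepsilon\le1/16$ on all equations with $\|W\|_\infty\le\theta<1$ after $L=\lceil\log_2(\ln\varepsilon/\ln\theta)\rceil$ inversions. A monotone method with $O(L)$ products and no counted Sylvester solves needs at least $L-O(\sqrt{L\log L})$ inversions.
- For the same task, a monotone method with $o(L^2/\log L)$ products needs $\Omega(L)$ inversions and Sylvester solves together. This includes Newton-type methods.

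We know of no earlier lower bound on the number of factorizations for (1.1). The statement is in the spirit of the optimal-order problem of Kung and Traub [13], but the tools come from elsewhere. Arguments with derivation trees are standard for monotone and noncommutative computation [11, 17]; see [6] for subtraction-free complexity. Binary trees appear in the analysis of Newton's method [5] and as hard bracket words [3]. Star height [4] and inversion height [18] bound the nested inversions in an *exact* formula. They do not apply directly here, since an approximation can be computed with no inversion at all. Our main step is to attach a length scale to each operation, and to show that an inversion can essentially at most double the largest scale that a program resolves.

Section 2 defines the model and proves the lower bounds. Section 3 shows that they are sharp, and Section 4 contains concluding remarks.

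## 2 The order barrier

We study the following class of methods.

> **Subtraction-free programs**
>
> Start from $I_m,I_n,B,C$. Form finitely many new matrices $Z$ from earlier ones by these instructions.
>
> - **(F)** Fixed-coefficient operation: $Z=\sum_e\sum_{a,b\ge0}\varphi_{eab}\,P^aZ_eQ^b$, with constants $\varphi_{eab}\ge0$ and $P,Q\in\{\hat A,\hat D\}$.
> - **(P)** Product: $Z=Z_1Z_2$.
> - **(I)** Inversion: $Z=(I-Z_1)^{-1}$, that is, $Z=I+Z_1Z$.
> - **(S)** Sylvester solve: $Z=Z_0+Z_1Z+ZZ_2$.
>
> The output $X$ is one of the $m\times n$ matrices formed.

The same instructions are used for all equations and all $m,n$, and the sizes must fit when $m\ne n$. In (I) and (S), $Z$ is the least solution with entries in $[0,\infty]$. It is the ordinary solution when the linear system has a nonsingular M-matrix.

We write $p,r,q$ for the numbers of instructions (P), (I), (S), respectively. Instructions (F) are not counted. They include nonnegative linear combinations, solves with $\alpha I+D$ and $\beta I+A$, and solves of $AZ+ZD=Z_1$. An inverse, once computed, can be reused at the cost of a product.

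A program is *one-sided* if $X\le S$ for every normalized equation with nonsingular $K$. Any number of steps of a method that increases monotonically to $S$ is one-sided. Table 1 lists some examples, each with a bounded number of products per step. Newton's method is written in terms of its corrections $\Delta_j$, whose Sylvester equations have right-hand sides $B$ and $\Delta_{j-1}C\Delta_{j-1}$.

*Table 1: Counted solves per step.*

| Method | (I) | (S) |
|---|---|---|
| $AX_{j+1}+X_{j+1}D=B+X_jCX_j$ | 0 | 0 |
| NALI | 0 | 0 |
| ALI | 2 | 0 |
| Doubling | 1 | 0 |
| Newton | 0 | 1 |

For a given program we put

$$t=p+q+r+1,\qquad k=100+2q+\big\lceil\sqrt{qr}+\sqrt{t\ln t}\,\big\rceil,\qquad N=2^{\,r+24k}. \tag{2.1}$$

Thus $\log_2N=r+O(1+\sqrt{t\log t})$ when $q=0$. We will use the elementary bounds

$$t\le k^2,\qquad t\ln k\le k^2,\qquad \ln N\le 2k^2,\qquad k':=k-q-2\ge k/2. \tag{2.2}$$

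For the second one, treat $t\ge k$ and $t<k$ separately. Our aim is to show that the program cannot reproduce the power series of $S$ up to degree $N$. This takes five lemmas.

A *word* is a sequence $x=(x_0,\dots,x_\ell)$ of signs $\pm1$. It has *degree* $|x|=\ell$ and *type* $(x_0,x_\ell)$. For an integer interval $J=[a,b]$ we write $x[J]=x[a,b]=(x_a,\dots,x_b)$. Put

$$W_{++}=\hat A,\quad W_{+-}=B,\quad W_{-+}=C,\quad W_{--}=\hat D,\qquad W_x=W_{x_0x_1}\cdots W_{x_{\ell-1}x_\ell},$$

with $W_{(+)}=I_m$ and $W_{(-)}=I_n$. By nonnegativity, every matrix $Z$ of a program equals a series $\sum_xZ(x)W_x$ over the words of one type. The coefficients $Z(x)\in[0,\infty]$ do not depend on the equation. We denote the coefficients of the output by $f(x)$.

The first lemma is the fluid queue interpretation of $S$ [19], stated for a single word. Let $\xi_0,\xi_1,\dots$ be independent exponential variables of mean $1$, and let $\Sigma_i=x_0\xi_0+\dots+x_i\xi_i$.

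**Lemma 2.1.** *We have $S=\sum_x\sigma(x)W_x$, summed over the words of type $(+,-)$, where for $|x|=\ell$*

$$\sigma(x)=\Pr(\Sigma_0>0,\dots,\Sigma_{\ell-1}>0,\ \Sigma_\ell\le0).$$

*Proof.* Integrate out $\xi_\ell$ and use $y_i=\Sigma_i$, $0\le i<\ell$, as variables. With $y_{-1}=y_\ell=0$,

$$\sigma(x)=\int\exp\Big(-\sum_{i=0}^{\ell}|y_i-y_{i-1}|\Big)\,dy_0\cdots dy_{\ell-1}.$$

The domain consists of the positive $y_0,\dots,y_{\ell-1}$ for which $y_i-y_{i-1}$ has sign $x_i$.

Split the domain according to the index $i$ of the smallest variable, and subtract its value $\eta$ from all variables. Since $\int_0^\infty e^{-2\eta}d\eta=\frac12$, this part of the integral equals $\frac12\sigma(x[0,i])\,\sigma(x[i+1,\ell])$. Here a factor of degree zero is read as $1$, and a factor of positive degree and type other than $(+,-)$ is read as $0$. Both factors, only the first, only the second, or neither may have degree zero. These cases give the four terms on the right of (1.3).

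So $\sigma$ is the formal solution of (1.3), which is unique by induction on the degree. The iteration $X\leftarrow\frac12(B+\hat AX+X\hat D+XCX)$ from $0$ increases coefficientwise to $\sigma$ and entrywise to $S$. Monotone convergence completes the proof. □

The *height function* and the *dip* of a word of degree $\ell$ are

$$H(i)=x_1+\dots+x_i,\qquad \delta(x)=\max\{H(0),H(\ell)\}-\min_iH(i).$$

We now define test words. Let $u=(+,-,+)$ and $v=(-,+,-)$. For an integer $h\ge1$, define strings of signs by concatenation:

$$\Theta_0=\text{empty},\qquad \Theta_{i+1}=(u^h\Theta_iv^h)(u^h\Theta_iv^h).$$

The string $\Theta_k$ has $12h(2^k-1)$ signs and traces a binary tree of depth $k$ with edges of height $h$. For $1\le z\le2h$, the *test word* $w_{h,z}$ consists of $h+1$ plus signs, then $\Theta_k$, then $z$ minus signs. It has at most $2^{k+4}h$ letters, and its heights satisfy

$$-h\le H\le(k+1)h. \tag{2.3}$$

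**Lemma 2.2.** *(a) If $x$ has type $(+,-)$ and $\delta(x)\ge4$, then $\sigma(x)\le\exp\big(-\delta(x)^2/(32|x|)\big)$.*

*(b) If $h\ge4^k$, then $\sum_{z=1}^{2h}\sigma(w_{h,z})\ge\frac12$.*

*Proof.* For $|\lambda|\le\frac12$ we have $\mathbb E\,e^{\lambda(\xi_0-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$. Hence a sum $\Xi$ of at most $M$ independent terms $\pm(\xi_i-1)$ satisfies

$$\Pr(\Xi\ge y)\le e^{-y^2/(4M)},\qquad 0\le y\le M. \tag{2.4}$$

Note that $\mathbb E\Sigma_i=1+H(i)$.

We first prove (a). Write $\ell=|x|$ and $\delta=\delta(x)$, and let $H$ be smallest at $i$. If $H(i)=-\delta$, the event in Lemma 2.1 requires $\Sigma_{\min(i,\ell-1)}>0$, and this variable has mean at most $2-\delta$. Otherwise $H(\ell)-H(i)=\delta$. Then the event requires $\Sigma_\ell-\Sigma_i<0$, and this variable has mean $\delta$. In both cases apply (2.4) with $y=\delta/2$ and $M=2\ell$.

Next we prove (b). Consider $w_{h,2h}$, and put $M=2^{k+4}h$ and $\eta=h/2^{k+8}\ge2^{k-8}$. By (2.4), the probability that some $\Sigma_i$ differs from its mean by at least $h/2$ is at most

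$$2Me^{-\eta}=2^{2k+13}\eta e^{-\eta}\le\eta^4e^{-\eta}<\tfrac12 .$$

Outside this event, $\Sigma_i$ is positive on the initial run and on $\Theta_k$, and negative at the last letter. Its first nonpositive value then occurs at the end of one of the words $w_{h,z}$. □

The coefficients $f(x)$ are sums over trees. A *derivation* of $x$ is a finite tree whose nodes carry labels $(Z,J)$. Here $Z$ is a matrix of the program, and $x[J]$ has the type of $Z$. The root is $(X,[0,|x|])$. A node $(Z,[a,b])$ is expanded according to the instruction that defines $Z$.

- If $Z$ is an input, the node is a leaf, and $x[a,b]$ must be the word of that input.
- For (F), there is one child $(Z_e,[a',b'])$ with $[a',b']\subseteq[a,b]$, where each of $x[a,a']$ and $x[b',b]$ has constant sign. The node carries the factor $\varphi_{e,a'-a,b-b'}$.
- For (P), there are two children $(Z_1,[a,c])$ and $(Z_2,[c,b])$.
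- For (I) and (S), one term on the right of the defining equation is chosen. A product is expanded as in (P). The term $I$ or $Z_0$ gives one child with the same interval.

The *weight* of a derivation is the product of its factors. Expanding the instructions shows that $f(x)$ is the total weight of the derivations of $x$. The *weight of a label* in $x$ is the total weight of the derivations of $x$ that contain it.

**Lemma 2.3.** *Suppose that $(Z,J)$ has weight at least $\tau>0$ in $x$, that $(Z,J')$ has weight at least $\tau$ in $x'$, and that neither interval is a single point. Let $y,y'$ be obtained from $x,x'$ by exchanging $x[J]$ and $x'[J']$. Then $f(y)f(y')\ge\tau^2$.*

*Proof.* Since $J$ is not a point, the nodes labelled $(Z,J)$ in a derivation lie on one branch. Cut the derivation at the highest of them. This writes the weight of the label as $\Gamma\cdot Z(x[J])$, where $\Gamma$ is the total weight of the possible outer parts. Likewise the second weight is $\Gamma'\cdot Z(x'[J'])$.

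The two subwords have the same type. So inserting a derivation of $x'[J']$ from $Z$ into an outer part for $x$ gives a derivation of $y$. Different choices give different derivations, because the same cut recovers them. Hence $f(y)\ge\Gamma\cdot Z(x'[J'])$, and similarly $f(y')\ge\Gamma'\cdot Z(x[J])$. Multiplying gives the result. □

An interval $[a,b]$ in a test word is an *arch of size* $ih+e$, where $0\le i<k$ and $1\le e\le h$, if $(x_{a+1},\dots,x_b)=u^e\Theta_iv^e$. A point is an arch of size $0$. On an arch, $H$ attains its minimum at both endpoints, and we call this value the *base*. The definition of $\Theta_i$ gives two properties.

- **(A1)** For $0\le e\le s$, an arch of size $s$ contains an arch of size $s-e$ whose base is higher by $e$.
- **(A2)** An arch of size $s>h$ contains two arches of size $s-h$ with disjoint interiors.

The *size* of a node is the largest size of an arch in its interval. The *dip* of a node is the dip of its subword. For a node of kind (I) or (S), its *spine* consists of the node and all its descendants labelled by the same matrix. The intervals on a spine are nested.

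**Lemma 2.4.** *In a derivation of a test word, consider a node of size $s$.*

*(a) If it is of kind (F), its first descendant not of kind (F) has size at least $s-1$.*

*(b) If it is of kind (P) and its right child has dip $d$, some child has size at least $s-\min\{h,d+1\}$.*

*(c) If it is of kind (I) or (S), let $d$ be the largest dip on its spine. Then some child of a spine node, not itself on the spine, has size at least $s-d-1$ in case (I), and at least $s-h-d-1$ in case (S).*

*Proof.* Let $R$ be an arch of size $s$ in the interval of the node. Each bound is trivial unless it is positive.

We first prove (a). A chain of (F) nodes removes one prefix and one suffix, each of constant sign. The first block $u$ and the last block $v$ of $R$ contain both signs. So the part of $R$ between these blocks survives, and it contains an arch of size $s-1$.

In (b) and (c), the intervals of the children in question divide the interval of the node at certain *cut points*. We use the following observation. Let $R'$ be an arch of size $s'>d$ in the interval of the node. Suppose that every cut point interior to $R'$ is an endpoint of an interval that has dip at most $d$ and contains an endpoint of $R'$. Then every cut point in $R'$ lies at most $d$ above the base. By (A1), $R'$ contains an arch of size $s'-d-1$ with no cut point, and this arch lies in one child.

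For (b), the observation applies to $R$ and the interval of the right child. It gives the bound $s-d-1$. Also, one of the two arches in (A2) does not have the single cut point in its interior. This gives the bound $s-h$.

For (c), the cut points are the endpoints of the spine intervals. In case (I), all these intervals share the right endpoint of the node, so the observation applies to $R$.

In case (S), choose from (A2) an arch $R'$ of size $s-h$ whose interior does not contain the innermost spine interval. Then its interior contains no spine interval. So every spine interval that meets the interior contains an endpoint of $R'$, and the observation applies to $R'$. □

The next lemma is the core of the argument. Put $h_0=4^k$ and $h_1=2^{\,r+22k}$. For $h\le h_1$, test words have at most $N/4$ letters.

**Lemma 2.5.** *No subtraction-free program has both of the following properties.*

*(i) $f(x)\le\sigma(x)+N^{-11}$ for all words $x$ of type $(+,-)$ with $|x|\le N$.*

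*(ii) For every integer $h\in[h_0,h_1]$ there is a $z$ with $f(w_{h,z})\ge1/N$.*

*Proof.* Suppose both hold, and fix for each $h$ a word $w_h$ as in (ii). To each counted instruction $g$ attach a matrix $Z_g$. For a product it is the right factor, and for (I) and (S) it is the result.

Call a label $(Z_g,J)$, with $J$ not a point, *heavy* in $w_h$ if its weight is at least $N^{-5}$, and *light* otherwise. There are at most $tN^2\le N^3$ such labels. The derivations that contain a light label therefore have total weight at most $N^{-2}<f(w_h)$. So each $w_h$ has a derivation with no light label.

Define the *scale* $\mu_g$ as the largest value of $\delta(w_h[J])$, taken over all $h\in[h_0,h_1]$ and all labels $(Z_g,J)$ that are heavy in $w_h$ and satisfy $\delta(w_h[J])\ge h/t$. If there is no such label, put $\mu_g=0$.

*Step 1: an instruction cannot be used far below its scale.* We claim that

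$$\text{if some }(Z_g,J)\text{ is heavy in }w_h,\text{ then }\mu_g<(k+3)h. \tag{2.5}$$

Suppose that $\mu=\mu_g\ge(k+3)h$. Let $\mu$ be attained by $(Z_g,J')$ in $w_{h'}$, so that $h'\le t\mu$. Exchange the two subwords, and let $y$ be the word obtained from $w_h$.

Both new words have degree at most $N$, so by (i) their coefficients are at most $2$. Lemma 2.3 gives $f(y)\ge\frac12N^{-10}$. Using (i) again, we get $\sigma(y)\ge N^{-11}$.

The inserted subword has a point lying $\mu$ below one of its endpoints. If this is the left endpoint, then by (2.3) the point lies at least $\mu-(k+1)h$ below the start of $y$. If it is the right endpoint, the point lies at least $\mu-(k+2)h$ below the end of $y$. Hence

$$\delta(y)\ge\mu-(k+2)h\ge\frac{\mu}{k+3},\qquad |y|\le2^{k+4}(h+h')\le2^{k+5}t\mu .$$

Since $\mu\ge(k+3)4^k$ and $k\ge100$, Lemma 2.2(a) and (2.2) give

$$-\ln\sigma(y)\ge\frac{\mu}{2^{k+10}\,t\,(k+3)^2}\ge\frac{2^{k-10}}{k^2(k+3)}>22k^2\ge11\ln N .$$

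This contradiction proves (2.5).

*Step 2: every tree must be resolved.* Define

$$\psi_g(h)=\begin{cases}0,&\mu_g\ge(k+3)h,\\ \min\{h,\mu_g\},&\mu_g<(k+3)h\text{ and }g\text{ is of kind (P)},\\ \mu_g,&\mu_g<(k+3)h\text{ and }g\text{ is of kind (I) or (S)},\end{cases}$$

and $\Psi(h)=\sum_g\psi_g(h)$. We claim that

$$\Psi(h)\ge k'h,\qquad h_0\le h\le h_1. \tag{2.6}$$

Take a derivation of $w_h$ with no light label. Descend from the root, which has size $kh$, to a leaf, which has size $0$, by the moves of Lemma 2.4. Each move leads to an earlier matrix of the program. So each counted instruction is met at most once, and there are at most $t$ moves of kind (a).

Consider the move at a counted instruction $g$, with $d$ as in Lemma 2.4. If $d\ge h/t$, then $d$ is the dip of a heavy label of $Z_g$, so $d\le\mu_g<(k+3)h$ by (2.5). Whether or not $d\ge h/t$, the size therefore falls by at most $\psi_g(h)+h/t+1$, with a further $h$ in case (S). Summing the losses gives

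$$kh\le\Psi(h)+qh+h+2t.$$

Since $2t\le h_0$, this proves (2.6).

*Step 3: the growth of $\Psi$.* Put $\Delta_g(h)=\psi_g(h+1)-\psi_g(h)\ge0$. By (2.6),

$$\frac{\Psi(h+1)}{\Psi(h)}\le1+\sum_g\frac{\Delta_g(h)}{k'h}\le\prod_g\Big(1+\frac{\Delta_g(h)}{k'h}\Big). \tag{2.7}$$

We multiply (2.7) over $h_0\le h<h_1$ and bound the factor contributed by each $g$.

If $g$ is of kind (I) or (S), then $\Delta_g(h)$ is nonzero for at most one $h$. There it equals $\mu_g<(k+3)(h+1)\le(k+4)h$. The factor is at most

$$1+\frac{k+4}{k'}=2\Big(1+\frac{q+6}{2k'}\Big)\le2e^{(q+6)/k}.$$

If $g$ is a product, then $\psi_g$ jumps by at most $h+1\le2h$ when the condition $\mu_g<(k+3)h$ first becomes true. Its other nonzero increments equal $1$ and occur only for $\mu_g/(k+3)<h<\mu_g$. The sum of $1/h$ over this range is at most $1+\ln(k+3)$. The factor is at most

$$\exp\frac{3+\ln(k+3)}{k'}\le\exp\frac{4\ln k}{k}.$$

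By (2.1) and (2.2), we have $(r+q)(q+6)\le qr+q^2+6t\le8k^2$ and $p\ln k\le k^2$. Therefore

$$\Psi(h_1)\le2^{\,r+q}e^{12k}\,\Psi(h_0).$$

Finally, $\Psi(h_0)\le t(k+3)h_0$ and $\Psi(h_1)\ge k'h_1$. Hence

$$h_1\le3k^2\,4^k\,2^{\,r+k/2}e^{12k}<2^{\,r+22k},$$

contrary to the definition of $h_1$. □

To pass from coefficients to errors we use *chain equations*. Given a word $x$ of type $(+,-)$ and $0<\theta<1$, index the rows and columns of $K$ by $0,\dots,|x|$. Put the index $i$ in the $A$-block if $x_i=+$, and in the $D$-block otherwise. Let $W$ have the entry $\theta$ in each position $(i,i+1)$ and zeros elsewhere. Then $K=I-W$ is a normalized nonsingular M-matrix with $\|W\|_\infty=\theta$. For every $i$ with $x_i=-$,

$$S_{0i}=\theta^i\sigma(x[0,i]),\qquad X_{0i}=\theta^if(x[0,i]). \tag{2.8}$$

In particular, a one-sided program satisfies $f(x)\le\sigma(x)$ for every $x$.

We can now prove the main results. The first concerns an individual equation.

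**Theorem 2.1.** *Let $X$ be the output of a one-sided subtraction-free program, and define $N$ by (2.1). Consider a normalized MARE having indices $i,i'$ such that*

$$\omega:=\min\{1-a_{ii},\ 1-d_{i'i'},\ b_{ii'},\ c_{i'i}\}>0. \tag{2.9}$$

*Then $(S-X)_{ii'}\ge\frac14\,\omega^N$.*

*Proof.* Since $f\le\sigma$, property (i) of Lemma 2.5 holds. So (ii) fails for some $h$. For this $h$, Lemma 2.2(b) gives

$$\sum_{z=1}^{2h}\big(\sigma(w_{h,z})-f(w_{h,z})\big)\ge\frac12-\frac{2h}{N}\ge\frac14 .$$

All terms of $S-X=\sum_x(\sigma(x)-f(x))W_x$ are nonnegative. Moreover, $(W_x)_{ii'}\ge\omega^{|x|}\ge\omega^N$ for $|x|\le N$. The result follows. □

Condition (2.9) holds, for example, if $B>0$, $C>0$, and each of $A$ and $D$ has a diagonal entry below $1$.

The *R-order* of a sequence $X_j\to S$ is the supremum of the $\lambda>1$ such that $\|S-X_j\|\le c\,\zeta^{\lambda^j}$ for some $c$ and some $0<\zeta<1$. It is $1$ if there is no such $\lambda$.

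**Corollary 2.1 (order barrier).** *Let $\nu\ge0$ be real. Suppose that the first $j$ steps of an iteration form a one-sided subtraction-free program with at most $\nu j+o(j)$ inversions, $o(j^2/\log j)$ products, and no instruction (S). Then its R-order is at most $2^\nu$ on every normalized MARE satisfying (2.9).*

*Proof.* Here $q=0$ and $t\ln t=o(j^2)$, so $\log_2N\le\nu j+o(j)$. By Theorem 2.1, $-\ln\|S-X_j\|\le2^{\nu j+o(j)}$. □

The second result describes the dependence on the conditioning. At high accuracy it does not require one-sidedness.

**Theorem 2.2.** *Let $0<\theta<1$, $0<\varepsilon\le1/16$ and $T=\ln\varepsilon/\ln\theta$. Suppose that a subtraction-free program achieves $\|S-X\|_\infty\le\varepsilon$ on all normalized MAREs with $\|W\|_\infty\le\theta$. If the program is one-sided, or if $\varepsilon\le T^{-22}$, then $T<2N$. Thus, with an absolute constant,*

$$\log_2T\le r+O\big(1+q+\sqrt{qr}+\sqrt{t\log t}\,\big). \tag{2.10}$$

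*Proof.* Suppose that $T\ge2N$. By (2.8), every word $x$ of type $(+,-)$ with $|x|\le N$ satisfies

$$\sum_{i:\,x_i=-}\big|\sigma(x[0,i])-f(x[0,i])\big|\le\varepsilon\theta^{-N}\le\sqrt\varepsilon\le\tfrac14 .$$

Take $x=w_{h,2h}$ with $h_0\le h\le h_1$. Lemma 2.2(b) gives $\sum_zf(w_{h,z})\ge\frac14$. There are at most $N/4$ terms, so property (ii) of Lemma 2.5 holds.

Property (i) holds if the program is one-sided. It also holds if $\varepsilon\le T^{-22}$, because then $\sqrt\varepsilon\le N^{-11}$. This contradicts Lemma 2.5. □

This proof uses only equations in which every diagonal entry of $K$ equals $1$. It therefore also covers methods that take their shifts from the diagonal of $K$, as in [7, 20].

## 3 Sharpness of the barrier

We now show that doubling attains the leading term $r$ in (2.10), and that a truncated version nearly attains the term $\sqrt{t\log t}$.

First we rearrange the inversions in (1.4). Block elimination gives $(I+K)^{-1}$ from instructions (F), a few products, and one inversion of $I-Z_0$, where

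$$Z_0=(I+D)^{-1}C(I+A)^{-1}B.$$

Next, $G_0=(I-Z_1)^{-1}$ with $Z_1=Y_0X_0$. The later inverses are updated in a way similar to logarithmic reduction [14]:

$$Z_{j+2}=G_j\big(E_jG_jY_jF_jX_{j+1}+Y_jF_jX_jG_jE_j\big),\qquad G_{j+1}=(I-Z_{j+2})^{-1}G_j. \tag{3.1}$$

This is valid because the bracket equals $Y_{j+1}X_{j+1}-Y_jX_j$.

For nonsingular $K$, each $Z_i$ is the iteration matrix of a regular splitting of a nonsingular M-matrix. That matrix is a Schur complement of $I+K$ for $i=0$, and is $I-Y_{i-1}X_{i-1}$ for $i\ge1$ (Theorem 1.1). Hence $\rho(Z_i)<1$.

> **Doubling with $r$ inversions**
>
> - Choose integers $r,s\ge0$ with $L=r+s\ge1$.
> - Compute $X_{L-1}$ by (1.4) and (3.1). This involves $Z_0,\dots,Z_{L-1}$.
> - For $i\ge r$, use $\prod_{e=0}^{s+1}\big(I+Z_i^{2^e}\big)$ in place of $(I-Z_i)^{-1}$.

For $s=0$ this is ordinary doubling. The *order* of a series is the smallest degree that occurs in it. The next lemma is a formal version of the known error formula for doubling [9].

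**Lemma 3.1.** *In the exact iteration, $S-X_j$ has nonnegative coefficients and order greater than $2^{j+1}$, and $Z_i$ has order at least $2^{i-1}$.*

*Proof.* Put $V=\hat D+CS$, $M_0=(2I-V)^{-1}V$ and $M_j=M_0^{2^j}$. These series have nonnegative coefficients. We prove by induction that

$$M_j=E_j+Y_jSM_j,\qquad S=X_j+F_jSM_j. \tag{3.2}$$

By (1.3), $W\binom IS=\binom V{S(2I-V)}$. Multiplying on the right by $I+M_0=2(2I-V)^{-1}$ and rearranging gives

$$W\binom I{SM_0}=(2I-W)\binom{M_0}S .$$

This is (3.2) for $j=0$.

Suppose that (3.2) holds for $j$, and drop the index. The second identity gives $SM=XM+FSM^2$. Substituting this in the first gives $M=GE+GYFSM^2$. Hence

$$M^2=EM+YSM^2=EGE+(Y+EGYF)SM^2,$$
$$S=X+FXM+F^2SM^2=X+FXGE+F(I+XGY)FSM^2 .$$

This is (3.2) for $j+1$.

The series $E_j,F_j,M_j$ have order at least $2^j$, and $S$ has order $1$. So the claim about $S-X_j$ follows from (3.2). The series $Z_0,Z_1$ have order $2$, and (3.1) gives the claim for the other $Z_i$. □

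**Theorem 3.1.** *Doubling with $r$ inversions is a one-sided subtraction-free program with $O(r+s^2)$ products and no instruction (S). On every normalized MARE with $\|W\|_\infty\le\theta<1$, its output satisfies*

$$\|S-X\|_\infty\le\theta^{\,2^{r+s}}.$$

*Proof.* Each doubling step uses $O(1)$ products, and each of the $s$ replacements uses $2(s+1)$ more.

A replacement equals $\sum_{a<2^{s+2}}Z_i^a$. By Lemma 3.1, the omitted terms have order at least $2^{s+2}2^{r-1}>2^L$. By induction along the program, every computed series is coefficientwise at most its exact counterpart and agrees with it through degree $2^L$. Lemma 3.1 now gives $f\le\sigma$, with equality through degree $2^L$.

If $\|W\|_\infty\le1$, the iteration in the proof of Lemma 2.1 preserves $X\mathbf 1\le\mathbf 1$, so $S\mathbf 1\le\mathbf 1$. Applying this to $W/\theta$ gives $\sum_x\sigma(x)\theta^{-|x|}W_x\mathbf 1\le\mathbf 1$. Therefore

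$$0\le(S-X)\mathbf 1\le\sum_{|x|>2^L}\sigma(x)W_x\mathbf 1\le\theta^{\,2^L}\mathbf 1. \qquad\square$$

**Corollary 3.1.** *For every $\nu>0$, the bound $2^\nu$ of Corollary 2.1 is attained on every normalized MARE with nonsingular $K$ that satisfies (2.9).*

*Proof.* Take as the $j$th iterate the output of ordinary doubling after $\lceil\nu j\rceil$ inversions. Since $K$ is a nonsingular M-matrix, a positive diagonal similarity gives $\|W\|_\infty<1$. Programs commute with such similarities, so Theorem 3.1 applies. □

**Corollary 3.2.** *Let $\theta,\varepsilon,T$ be as in Theorem 2.2, with $L=\lceil\log_2T\rceil\ge2$. Consider one-sided subtraction-free programs that achieve error $\varepsilon$ on all normalized MAREs with $\|W\|_\infty\le\theta$.*

*(a) If $q=0$ and $p=O(L)$, then $L-O(\sqrt{L\log L})$ inversions are necessary. Doubling uses $L$.*

*(b) If $q=0$ and $r=L-s$ with $2\le s\le L$, then $t=\Omega(r+s^2/\log s)$ is necessary and $t=O(r+s^2)$ is sufficient.*

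*(c) If $p=o(L^2/\log L)$ as $L\to\infty$, then $r+q=\Omega(L)$.*

*Proof.* The upper bounds come from Theorem 3.1. For $q=0$, inequality (2.10) reads $L-r=O(1+\sqrt{t\log t})$ whenever $r\le L$. Together with $t\ge r$, this gives (a) and (b). For (c) we may assume $r+q\le L$. Then $\sqrt{t\log t}=o(L)$, and (2.10) gives $L=O(r+q)+o(L)$. □

## 4 Concluding remarks

For monotone subtraction-free iterations with a bounded number of products per step and no Sylvester solves with new coefficients, each new inversion can at most double the order of convergence on equations satisfying (2.9). Fixed-coefficient solves and the reuse of earlier inverses do not change this. Doubling is therefore optimal in this class, including the leading constant in its number of factorizations.

The results are asymptotic, and we have not optimized the large constants in (2.1). The model excludes subtraction, transposition, entrywise operations and general data-dependent choices, such as shifts built from Perron vectors.

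Three questions remain open. The first is the logarithmic gap in Corollary 3.2(b). The second is the best order per Sylvester solve, which we have only bounded by a constant. The third is whether the linear convergence factor $1/2$ per inversion, which doubling has in the critical case, is also optimal.
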